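# The Price of Small Noise in Composing Classes with Bounded Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathollah Pour and Ashtiani proved that a $T$-layer sigmoid network with $w$ unbounded weights and Gaussian noise of scale $\sigma$ between layers has log-covering number $O(w\ln(wm/(\epsilon\sigma)))$ on $m$ inputs. We remove the dependence on $m$ and show that $\ln(1/\sigma)$ can be replaced by $T\ln(w\ln(e/\sigma))$, an exponential improvement in the noise parameter. We also prove matching lower bounds. For $8\le T\le w^{0.99}$ and $e^{-\mathrm{poly}(w)}\le\sigma\le c/\sqrt{\ln w}$, the worst-case log-covering number is
$$\Theta\Big(w\big[\ln(w/\epsilon)+\min\{\ln(1/\sigma),\,T\ln w\}\big]\Big).$$
Our tools also extend the noisy composition theorem to arbitrary classes with bounded covering numbers, and give norm-free bounds for unbounded activations such as GELU and softplus.

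## 1 Introduction

Let $\mathcal F_1,\dots,\mathcal F_T$ be function classes of small capacity. Their composition may have very large capacity. Fathollah Pour and Ashtiani (2022), cited below as [FA22], showed that Gaussian noise between the classes can prevent this. Their main result (Theorem 27 and Corollary 28 of the arXiv version) concerns the class $\mathcal H$ of expected outputs of noisy sigmoid networks. With $w$ weights, $U$ neurons, $d$ inputs and $p_1$ neurons in the first layer, it gives
$$\ln N_U(\epsilon,\mathcal H,m)=O\Big(w\ln\frac{U}{\epsilon\sigma}+dp_1\ln m\Big),\tag{1.1}$$
with no restriction on the size of the weights.

The bound is most interesting when $\sigma$ is too small to affect a computation, and [FA22] consider values such as $10^{-240}$. In that regime, (1.1) charges order $\ln(1/\sigma)$ bits to every weight. Can a network make use of so many bits?

We show that it can only if it is deep enough. Over a wide range of parameters, a network of width $p$ and depth $T$ uses order $\min\{\ln(1/\sigma),T\ln p\}$ bits per weight. Its capacity grows as the noise decreases to $\sigma=p^{-\Theta(T)}$. It then stays within a constant factor for as long as $\ln(1/\sigma)$ is polynomial in $p$.

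Layer-by-layer covers in total variation cannot detect this saturation. We instead use the noise to replace the whole network by an algebraic one, whose behaviours we then count.

**Contributions and Organization.**

- Section 4 proves a composition theorem that needs only ordinary covering numbers (Theorem 5), and a counting bound for algebraic networks (Lemma 7).
- Section 5 contains the improved bound for sigmoid networks (Theorem 8) and a bound for unbounded activations (Theorem 10).
- Section 6 proves lower bounds (Theorem 11 and Proposition 12), which give the exact order of the log-covering number (Corollary 13).

## 2 Related work

The model is due to [FA22]. So is the use of Gaussian smoothing with the data processing inequality, and the observation that noise makes the length of a very long weight vector irrelevant. Fathollah Pour and Ashtiani (2023) extend the method to recurrent networks. Their upper bound also pays $\ln(1/\sigma)$ per weight, and their lower bound concerns noiseless networks.

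For noiseless sigmoid networks with unrestricted weights, Karpinski and Macintyre (1997) bound the VC dimension by $O(w^2U^2)$. For ReLU networks, Bartlett et al. (2019) prove a nearly tight bound of $O(wT\ln w)$. We use the partition of parameter space from that paper and from Bartlett et al. (1998), which rests on the sign-pattern bounds of Warren (1968) and Goldberg and Jerrum (1995). Bartlett et al. (2022) bound fat-shattering dimensions through an algebraic proxy in a different setting. Our sampling step is the argument of Dudley (1978), and the successive covers in Theorem 5 are organized as in Bartlett et al. (2017).

Rational approximation of threshold and sigmoid gates, based on Newman (1964), is an established tool in circuit complexity (Paturi and Saks, 1994; Siu et al., 1994; Li et al., 2026). Lemma 18 is a version of this known fact with the parameters we need.

Our lower bounds adapt three noiseless techniques: bit extraction (Bartlett et al., 1998, 2019), simulation of linear and product gates by sigmoids (Koiran and Sontag, 1997), and the permutation construction of Maass (1994). The new task is to run them with noise at every neuron, at the optimal rate in $\sigma$.

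## 3 Notations and background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All functions are Borel, and $\epsilon,\sigma\in(0,1]$. The sigmoid is $\phi(t)=1/(1+e^{-t})$, and $\Phi$ applies it coordinatewise.

**Definition 1 (Uniform covering number).** For a set $S$ of $m$ inputs, let $\|f\|_S^2=\frac1m\sum_{x\in S}\|f(x)\|^2$. Then $N_U(\epsilon,\mathcal F,m)$ is the supremum over $S$ of the smallest size of a subset of $\mathcal F$ that $\epsilon$-covers $\mathcal F$ in $\|\cdot\|_S$. This is $N_U(\epsilon,\mathcal F,m,\|.\|_2^{\ell_2})$ in [FA22]. We set $N_U(\epsilon,\mathcal F)=\sup_mN_U(\epsilon,\mathcal F,m)$.

**Definition 2 (Noisy composition).** Let $f_i:\mathbb R^{p_{i-1}}\to\mathbb R^{p_i}$ for $i\in[T]$, where $p_0=d$ and $f_T$ takes values in $[0,1]^{p_T}$. Put $Y_0=x$ and $Y_i=f_i(Y_{i-1})+Z_i$, with independent $Z_i\sim\mathcal N(0,\sigma^2I)$. The noisy composition of $f_1,\dots,f_T$ is
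$$h(x)=\mathbb E\,Y_T=\mathbb E f_T(Y_{T-1}).$$

**Definition 3 (Noisy sigmoid networks).** Let $\mathrm{NET}[d,p]=\{x\mapsto\Phi(W^\top x):W\in\mathbb R^{d\times p}\}$. For $T\ge2$, the class $\mathcal H$ consists of all noisy compositions with $f_i\in\mathrm{NET}[p_{i-1},p_i]$. For any architecture we write
$$w=\sum_{i=1}^Tp_{i-1}p_i,\qquad U=\sum_{i=1}^Tp_i,\qquad p=\max_{1\le i\le T}p_i .$$

## 4 Bounding the uniform covering number of noisy compositions

This section develops two tools: one for replacing layers, and one for counting networks once the layers are algebraic. The proofs are in Appendix B.

**Lemma 4 (Replacing layers).** Let $h$ and $\tilde h$ be the noisy compositions of $(f_i)$ and $(\tilde f_i)$, and let $(Y_i)$ be the chain of the first on input $x$. Then
$$\|h(x)-\tilde h(x)\|\le\sqrt{p_T}\sum_{i=1}^T\mathbb E\min\Big\{1,\frac{\|f_i(Y_{i-1})-\tilde f_i(Y_{i-1})\|}{\sigma}\Big\}.$$

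The composition results of [FA22] require each later layer to have a total variation cover over random inputs. Lemma 4 needs closeness only on average under one distribution, so ordinary covers suffice.

**Theorem 5 (Composing arbitrary classes).** Let $\mathcal Q$ be the class of noisy compositions with $f_i\in\mathcal F_i$, and let $\delta=\epsilon\sigma/(2T\sqrt{p_T})$. Then
$$N_U(\epsilon,\mathcal Q,m)\le N_U(\delta,\mathcal F_1,m)\prod_{i=2}^TN_U(\delta,\mathcal F_i).$$

This theorem still covers every layer at a scale below $\sigma$. The next lemma avoids that cost.

**Definition 6 (Piecewise rational activations).** Finitely many breakpoints divide $\mathbb R$ into singletons and open intervals. A function is piecewise rational of degree at most $D$ if it agrees on each piece with some $P/Q$, where $\deg P,\deg Q\le D$ and $Q>0$ on $\mathbb R$.

**Lemma 7 (Counting algebraic networks).** Let $T\ge1$ and let $k\ge3\sqrt{p_T}/\epsilon$ be an integer. Give the last layer the sigmoid activation. Give each hidden layer a fixed piecewise rational activation of degree at most $D$ with at most $k$ breakpoints. Let $J$ consist of $T$ and the indices of the hidden layers that have a breakpoint. Put
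$$\Delta_i=\prod_{j<i}p_j(D+1),$$
or $\Delta_i=(D+1)^{i-1}$ if all pieces are polynomials. If $N$ choices of weights give noisy compositions that are pairwise more than $\epsilon/2$ apart in some $\|\cdot\|_S$, then
$$\ln N\le2w\sum_{i\in J}\ln\big(48|J|\,p\,k^3\Delta_i\big).$$

A maximal family with pairwise distances above $\epsilon$ is an $\epsilon$-cover. The case $T=1$ therefore gives
$$\ln N_U(\epsilon,\mathrm{NET}[d,p])\le2dp\ln\big(48p\lceil3\sqrt p/\epsilon\rceil^3\big).\tag{4.1}$$

## 5 Uniform covering numbers for deep networks

Our main upper bound places no restriction on the weights or the inputs.

**Theorem 8 (Noisy sigmoid networks).** Let $\lambda=3\ln(12U^2/(\epsilon\sigma))$ and $k=\lceil3\sqrt{p_T}/\epsilon\rceil$. Then
$$\ln N_U(\epsilon,\mathcal H)\le2w\sum_{i=1}^{T-1}\ln(50p_i\lambda^3)+4w\ln(96pk^3).\tag{5.1}$$
Moreover,
$$\ln N_U(\epsilon,\mathcal H)\le Cw\Big[\ln\frac U\epsilon+\min\Big\{\ln\frac1\sigma,\ T\ln\Big(2p\ln\frac e\sigma\Big)\Big\}\Big].\tag{5.2}$$

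The proof shortens the long weight vectors in layers $2,\dots,T-1$. In these layers the sigmoid can then be replaced by a single rational function of degree $O(\lambda^3)$. Only the first layer, whose input is neither bounded nor noisy, needs breakpoints. Thus $|J|=2$ in Lemma 7, which keeps the cost per weight linear in $T$. Appendix C has the details.

**Remark 9.** A product of layerwise total variation covers must pay $\ln(1/\sigma)$. On the input $1+\mathcal N(0,\sigma^2)$, a noisy neuron with weight $v\in[0,1]$ outputs $\phi(v)+O(\sigma)$ with probability $0.9$. Hence $\Omega(1/\sigma)$ values of $v$ give output laws at pairwise distance at least $0.8$.

Unbounded activations are left open in [FA22]. Call $\psi$ *$a$-tame* if, for every $\lambda\ge1$, it is uniformly within $e^{-\lambda}$ of a piecewise polynomial whose degree and number of breakpoints are at most $a\lambda$.

**Theorem 10 (Unbounded activations).** Let $\mathcal H_\psi$ be defined like $\mathcal H$, but with an $a$-tame activation $\psi$ in the hidden layers. With $\lambda$ as in Theorem 8,
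$$\ln N_U(\epsilon,\mathcal H_\psi)\le C_a\,wT\big[\ln(U/\epsilon)+T\ln\lambda\big].$$
ReLU, ELU, softplus, SiLU and GELU are $C$-tame.

For ReLU, Bartlett et al. (2019) already give a norm-free bound without noise. The theorem is of interest for the other four activations.

### 5.1 Comparing covering number bounds

| Approach | Order of the log-covering number |
|---|---|
| [FA22] | at most $w\ln\frac U{\epsilon\sigma}+dp_1\ln m$ |
| Theorem 8 | at most $w\big[\ln\frac U\epsilon+\min\{\ln\frac1\sigma,T\ln(2p\ln\frac e\sigma)\}\big]$ |
| Theorem 11 (equal widths, small noise) | at least $w\big[\ln\frac1\epsilon+\min\{\ln\frac1\sigma,T\ln p\}\big]$ |

Up to a constant factor, (5.2) is never worse than (1.1). For a numerical comparison, take $\epsilon=0.005$ and the baseline architecture of [FA22], with widths $784,250,250,250,10$. At $\sigma=10^{-240}$, their Corollary 28 gives more than $2.4\cdot10^8$, while (5.1) gives less than $1.1\cdot10^8$. At $\sigma=10^{-10^{12}}$, their bound exceeds $10^{18}$, while (5.1) is still below $2.4\cdot10^8$.

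## 6 Lower bounds on the uniform covering number

We now show that each term in (5.2) has the right order, unless $\ln(1/\sigma)$ is superpolynomial or the noise is nearly constant. The proofs are in Appendix D.

**Theorem 11 (Small noise).** Let $T\ge8$, $d\ge5$, $p_1=\dots=p_{T-1}=p\ge16$ and $p_T\le p$. If $\sigma\le(pT)^{-17}$, $\epsilon\le1/50$ and $m\ge wT\ln p$, then
$$\ln N_U(\epsilon,\mathcal H,m)\ge cw\big[\ln(1/\epsilon)+\min\{\ln(1/\sigma),T\ln p\}\big].$$

The network in the proof stores a table of order $w$ numbers, looks one up, and extracts order $\ln p$ of its bits per layer until it runs out of depth or precision.

Under these hypotheses $\ln U\le\min\{\ln(1/\sigma),T\ln p\}$. So Theorems 8 and 11 match for every such architecture whenever $\ln(1/\sigma)\le\max\{p^{O(1)},T\ln p\}$. For larger noise, the next result shows that the term $w\ln U$ cannot be dropped.

**Proposition 12 (Moderate noise).** Let $q\ge4$ be a power of two, $T\ge3$ and $d\ge5$. Let $p_1=3q+2$, $p_2=q^4+1$, and $p_i=2$ for $i\ge3$. If $\sigma\le c/\sqrt{\ln(qT)}$ and $\epsilon\le1/50$, then $\ln N_U(\epsilon,\mathcal H)\ge c\,dq\ln(q/\epsilon)$.

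**Corollary 13 (The exact order).** Fix $a\ge1$. Suppose $w\ge C$, $8\le T\le w^{0.99}$, $\epsilon\le1/50$ and $e^{-w^a}\le\sigma\le c/\sqrt{\ln w}$. The maximum of $\ln N_U(\epsilon,\mathcal H)$ over architectures with $T$ layers and at most $w$ weights is
$$\Theta_a\Big(w\big[\ln(w/\epsilon)+\min\{\ln(1/\sigma),T\ln w\}\big]\Big).$$

**Limitations and Future Work.** We do not determine the order when $\sigma$ exceeds $c/\sqrt{\ln w}$, or when $\ln(1/\sigma)$ is superpolynomial in $w$. The second regime leads to the capacity of noiseless sigmoid networks. We also do not know whether the factor $T^2$ in Theorem 10 is needed.

## A Miscellaneous facts

**Fact 14 (Total variation; see [FA22], Appendix A).** Applying a Markov kernel does not increase $d_{TV}$. Also, $d_{TV}(\mathcal N(\mu,\sigma^2I),\mathcal N(\mu',\sigma^2I))\le\|\mu-\mu'\|/(2\sigma)$.

**Fact 15 (Newman, 1964).** Let $n\ge5$ and $P(t)=\prod_{j=0}^{n-1}(t+e^{-j/\sqrt n})$. Then
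$$\rho(t)=t\,\frac{P(t)-P(-t)}{P(t)+P(-t)}$$
is within $3e^{-\sqrt n}$ of $|t|$ on $[-1,1]$. Its denominator is positive on $\mathbb R$, since $P$ has positive coefficients.

**Fact 16 (Warren, 1968; Goldberg and Jerrum, 1995).** Any $n\ge w$ real polynomials of degree at most $\Delta\ge1$ in $w$ variables realize at most $(8e\Delta n/w)^w$ sign vectors in $\{-1,0,1\}^n$.

**Fact 17 (Poincaré–Miranda).** Let $F:[0,1]^n\to\mathbb R^n$ be continuous, with $F_j(A)\le0$ when $A_j=0$ and $F_j(A)\ge0$ when $A_j=1$, for every $j$. Then $F$ has a zero.

## B Proofs of theorems and lemmas in Section 4

### B.1 Proof of Lemma 4

Let $(\tilde Y_i)$ be the second chain, and let $e_i$ be the $i$-th expectation in the statement. Compare both $Y_i$ and $\tilde Y_i$ with $\tilde f_i(Y_{i-1})+Z_i$. Fact 14 gives
$$d_{TV}(Y_i,\tilde Y_i)\le e_i+d_{TV}(Y_{i-1},\tilde Y_{i-1}).$$
Each coordinate of $\tilde f_T$ lies in $[0,1]$, so
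$$\|\mathbb E\tilde f_T(Y_{T-1})-\mathbb E\tilde f_T(\tilde Y_{T-1})\|\le\sqrt{p_T}\sum_{i<T}e_i.$$
Finally, $t\le\sqrt{p_T}\min\{1,t/\sigma\}$ for $0\le t\le\sqrt{p_T}$. Hence $\mathbb E\|f_T(Y_{T-1})-\tilde f_T(Y_{T-1})\|\le\sqrt{p_T}\,e_T$. Add the last two bounds. ∎

### B.2 Proof of Theorem 5

Assume the right side is finite. Let $i\ge2$, and let $\mu$ be a probability measure with a density. Suppose $n$ members of $\mathcal F_i$ are pairwise more than $2\delta$ apart in $L_2(\mu)$. By the law of large numbers, the same holds on some finite set of distinct points, so $n\le N_U(\delta,\mathcal F_i)$. Thus $\mathcal F_i$ has a $2\delta$-cover in $L_2(\mu)$ of at most this size.

Fix $S$ and take a smallest $\delta$-cover of $\mathcal F_1$ on $S$. For each sequence $\hat f_1,\dots,\hat f_{i-1}$ of elements from the covers already built, let $\mu$ be the law of the corresponding $\hat Y_{i-1}$ when $x$ is uniform on $S$. This law has a density, so we may cover $\mathcal F_i$ in $L_2(\mu)$ as above. The number of complete sequences is at most the stated product.

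Given $(f_i)$, choose successively $\hat f_i$ within $2\delta$ of $f_i$ in the relevant cover. Apply Lemma 4 with expectations along $(\hat Y_i)$. Minkowski's and Jensen's inequalities give $\|h-\hat h\|_S\le\sqrt{p_T}\,T\cdot2\delta/\sigma=\epsilon$. ∎

### B.3 Proof of Lemma 7

Put $y=(\ln N)/w$. We may assume $y\ge1$.

**Fixing the noise.** Let $g_\theta(x,z)\in(0,1)^{p_T}$ be the value of $f_T(Y_{T-1})$ for weights $\theta\in\mathbb R^w$ and noise realization $z$. Draw $x$ uniformly from $S$ and $z$ from the noise law. For any two of the $N$ weight choices, Jensen's inequality gives
$$\mathbb E\|g_\theta-g_{\theta'}\|_\infty^2>\frac{\epsilon^2}{4p_T}\ge\frac9{4k^2}.$$
Since $\|g_\theta-g_{\theta'}\|_\infty\le1$, this distance exceeds $1/k$ with probability at least $1/k^2$.

Take $M=\lceil2k^2\ln N\rceil\le3k^2wy$ independent pairs $(x,z)$. The probability that some two choices are within $1/k$ on all of them is at most $\binom N2e^{-M/k^2}<1$. Fix pairs for which this does not happen. Any two choices are then distinguished, on some pair, by comparing an output pre-activation with one of the levels $\phi^{-1}(s/k)$, $s\in[k-1]$. We treat these levels as the breakpoints of layer $T$.

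**Degrees.** Fix $(x,z)$, and fix the piece used by each neuron before layer $i$. We claim that the pre-activations of layer $i$ are ratios of polynomials in $\theta$ of degree at most $\Delta_i$, with a common positive denominator.

This holds for $i=1$. Applying a rational piece gives a ratio of degree at most $D\Delta_i$ with positive denominator. Passing to a common denominator for the $p_i$ neurons and adding the fixed noise gives degree at most $p_iD\Delta_i$. The next weights add one, and $p_iD\Delta_i+1\le\Delta_{i+1}$. For polynomial pieces there are no denominators, so the factor $p_i$ is absent.

**Counting.** Start from the trivial partition of $\mathbb R^w$ and process $i\in J$ in increasing order. On each current cell, all pieces before layer $i$ are fixed on all $M$ pairs. Refine the cell by comparing every pre-activation $P/Q$ of layer $i$ with every breakpoint $t$, that is, by the signs of the polynomials $P-tQ$.

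There are at most $Mpk\le3k^3pwy$ such polynomials. Pad their number to $w$ if necessary. By Fact 16, each cell splits into at most $(24e\,pk^3\Delta_iy)^w$ cells. The $N$ choices end in different cells, so
$$y\le\sum_{i\in J}\ln(24pk^3\Delta_i)+|J|(1+\ln y).$$
Substitute $1+\ln y\le y/(2|J|)+\ln(2|J|)$ and rearrange. ∎

## C Proofs of theorems in Section 5

### C.1 Rational approximation of the sigmoid

**Lemma 18.** For $\lambda\ge10$ there is a rational function $r$, with positive denominator and degree at most $50\lambda^3-1$, such that $|r(t)-\phi(t)|\le e^{-\lambda}$ for $|t|\le e^\lambda$.

*Proof.* Let $A=\lambda+1$ and $B=2e^\lambda$. Take $\rho$ from Fact 15 with $n=\lceil(2\lambda+2)^2\rceil$, and set
$$\chi(t)=\frac B2\Big[\rho\Big(\frac{t+A}B\Big)-\rho\Big(\frac{t-A}B\Big)\Big].$$
This function has degree at most $2n+1$ and a positive denominator. For $|t|\le e^\lambda$, it is within $3Be^{-\sqrt n}\le e^{-\lambda}$ of $(|t+A|-|t-A|)/2$, which is the projection of $t$ onto $[-A,A]$. Since $\phi$ is $1/4$-Lipschitz,
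$$|\chi(t)|\le\lambda+2,\qquad|\phi(\chi(t))-\phi(t)|\le e^{-\lambda}/4+e^{-\lambda-1}.$$

Let $l$ be the smallest even integer that is at least $4\lambda+8$. The degree-$l$ Taylor polynomial $E_l$ of the exponential is positive on $\mathbb R$, because $l$ is even. For $|s|\le\lambda+2$, the Lagrange remainder gives
$$\Big|\frac1{1+E_l(-s)}-\phi(s)\Big|\le\frac{|E_l(-s)-e^{-s}|}{1+e^{-s}}\le\frac{(\lambda+2)^{l+1}}{(l+1)!}\le\Big(\frac e4\Big)^{4\lambda+8}\le e^{-\lambda-2}.$$

Put $r=1/(1+E_l(-\chi))$. The errors sum to less than $e^{-\lambda}$. Clearing denominators leaves a positive denominator and degree at most $l(2n+1)\le5\lambda\cdot9.8\lambda^2\le50\lambda^3-1$. ∎

### C.2 Proof of Theorem 8

Let $\eta=\epsilon/(12U^2)$ and $R=\lambda/(\eta\sigma)$. Then $e^{-\lambda}=(\eta\sigma)^3$. Since $1/(\eta\sigma)\ge48$, we have $\lambda\ge10$ and $2\lambda\le1/(\eta\sigma)$.

Given $h\in\mathcal H$, take $r$ from Lemma 18 and define a network $\tilde h$ as follows.

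- In layer 1, keep the weights. Use the activation equal to $r$ on $[-\lambda,\lambda]$, to $0$ below this interval, and to $1$ above it.
- In layers $2,\dots,T-1$, use the activation $r$. Replace every incoming weight vector $v$ of norm greater than $R$ by $Rv/\|v\|$.
- Leave layer $T$ unchanged.

We bound the change of each neuron along the original chain. In layer 1 it is at most $e^{-\lambda}$ on every input. The same holds for a later neuron with $v=0$.

Consider a neuron with $v\ne0$ in layer $i\in\{2,\dots,T-1\}$, and let $s=\langle v,Y_{i-1}\rangle/\|v\|$. Conditionally on $Y_{i-2}$, we have $s\sim\mathcal N(\mu,\sigma^2)$ with $|\mu|\le\sqrt U\le1/\eta$. The bound on the Gaussian density gives $\Pr(|s|<\eta\sigma)\le\eta$. Markov's inequality gives $\Pr(|s-\mu|>1/\eta)\le\eta$. So with probability at least $1-2\eta$,
$$\eta\sigma\le|s|\le2/\eta .$$
On this event the new pre-activation has magnitude at most $2R/\eta\le e^\lambda$, so Lemma 18 applies to it. If $v$ was shortened, the old and new pre-activations have the same sign and magnitude at least $R\eta\sigma=\lambda$. Their sigmoids then differ by at most $e^{-\lambda}$. In either case the neuron changes by at most $2e^{-\lambda}$.

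The function $u\mapsto\min\{1,\|u\|/\sigma\}$ is subadditive. Each neuron therefore contributes at most $2\eta+2e^{-\lambda}/\sigma\le3\eta$ to the sum in Lemma 4, and
$$\sup_x\|h(x)-\tilde h(x)\|\le3\sqrt{p_T}\,U\eta\le\epsilon/4 .$$

Fix $S$ and take a maximal subset of $\mathcal H$ with pairwise distances above $\epsilon$. It is a finite $\epsilon$-cover, and the corresponding networks $\tilde h$ are pairwise more than $\epsilon/2$ apart. Apply Lemma 7 with $J=\{1,T\}$, $\Delta_1=1$ and $\Delta_T\le\prod_{i<T}50p_i\lambda^3$. This proves (5.1).

For (5.2), Theorem 5 and (4.1) give
$$\ln N_U(\epsilon,\mathcal H)\le Cw\big[\ln(U/\epsilon)+\ln(1/\sigma)\big].$$
This yields the first term of the minimum, and it proves all of (5.2) when $1/\sigma\le U/\epsilon$. Otherwise $\lambda\le3\ln(12/\sigma^3)\le9\ln(e/\sigma)$, and (5.1) yields the second term. ∎

### C.3 Proof of Theorem 10

Replace $\psi$ by its piecewise polynomial approximation and keep all weights. With $\eta$ as above, each neuron contributes at most $e^{-\lambda}/\sigma\le\eta$ in Lemma 4. So $h$ changes by at most $\epsilon/4$. Conclude as before from the polynomial case of Lemma 7, using $k=\lceil\max\{3\sqrt{p_T}/\epsilon,a\lambda\}\rceil$, $|J|\le T$ and $\Delta_i\le(a\lambda+1)^T$.

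It remains to check tameness. On each of the two half-lines, each listed activation is within $Ce^{-|t|/2}$ of an affine function. Its formula on that half-line is also analytic, and bounded by $C(1+|z|)$, on every closed unit disc centred on the half-line. Use the affine functions outside $[-A,A]$, for a sufficiently large integer $A=O(\lambda)$. On each unit interval with integer endpoints inside, use the degree-$D$ Taylor polynomial at the midpoint. Cauchy's estimate bounds the error by $CA2^{-D}$, so $D=O(\lambda)$ suffices. ∎

## D Proofs of results in Section 6

In this appendix $h(x)$ denotes the first output coordinate. The first input coordinate always equals $1$. The second is a *tag*, to which all our networks give weight zero.

The networks have no biases. We reserve one *constant neuron* with zero incoming weights in each hidden layer. Giving it outgoing weight $2b$ produces the constant $b$ with error $2bz$, where $z$ is its noise.

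### D.1 Two packing criteria

**Lemma 19.** Let $x_1,\dots,x_n$ be inputs, $m\ge n$ and $\epsilon\le1/50$. Consider networks in $\mathcal H$ that ignore the tag.

1. Suppose each of at least $2^{n/2}$ vectors in $\{0,1\}^n$ is within $1/8$, coordinatewise, of $(h(x_j))_j$ for some $h$. Then $\ln N_U(\epsilon,\mathcal H,m)\ge n/10$.
2. Suppose there are networks $h_A$, $A\in[0,1]^n$, whose weights are continuous in $A$, such that $|h_A(x_j)-A_j|\le1/8$ whenever $A_j\in\{0,1\}$. Then $\ln N_U(\epsilon,\mathcal H,m)\ge(n/6)\ln(1/\epsilon)$.

*Proof.* By varying the tag, form a set $S$ of $m$ distinct points that contains at least $\lfloor m/n\rfloor\ge m/(2n)$ copies of each $x_j$. Then
$$\|h-h'\|_S^2\ge\frac1{2n}\sum_j|h(x_j)-h'(x_j)|^2.$$
It suffices to find many networks at pairwise distance above $2\epsilon$.

For part 1, a Hamming ball of radius $n/16$ has at most $2^{0.34n}$ points. Greedy selection gives at least $2^{0.16n}\ge e^{n/10}$ of the vectors at pairwise Hamming distance above $n/16$. Their networks are at distance at least $(3/4)/\sqrt{32}>2\epsilon$.

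For part 2, the map $A\mapsto(h_A(x_j))_j$ is continuous by dominated convergence. By Fact 17, its image contains $[1/4,3/4]^n$. A Euclidean ball of radius $3\epsilon\sqrt n$ has volume at most $(3\epsilon\sqrt{2\pi e})^n$. The cube therefore contains at least $(25\epsilon)^{-n}\ge\epsilon^{-n/6}$ points at pairwise distance above $3\epsilon\sqrt n$. Their networks are at distance above $3\epsilon/\sqrt2>2\epsilon$. ∎

### D.2 Gates that tolerate noise

Assume the hypotheses of Theorem 11, and put
$$K=\sigma^{-1/17}\ge pT\ge128,\qquad\tau=K^{-6}.$$
Let $\mathcal E$ be the event that all hidden noise coordinates have magnitude at most $K^{-16}$. Chebyshev's inequality and a union bound give $\Pr(\mathcal E)\ge1-1/K$.

A *circuit* has $T-1$ layers of at most $(p-1)/2$ gates each. A gate reads affine forms $u,g$ of the actual values of the preceding layer (or of the input). The constant terms of these forms have magnitude at most $K$.

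**Lemma 20.** The hidden layers can implement any circuit of the following gates, with these guarantees on $\mathcal E$.

- $\mathrm{Thr}(u)$ is within $\tau$ of $\mathbf 1[u>0]$ if $|u|\ge K^{-2}$.
- Provided $|u|\le K$, $\mathrm{Sel}(u,g)$ is within $\tau$ of $u$ if $|g|\le K\tau$, and within $\tau$ of $0$ if $|g|\ge1/2$.

The weights are continuous in the coefficients of the forms.

*Proof.* Each gate value will be a fixed linear combination of the noisy outputs of at most two neurons. Using the constant neuron, the next layer can then form values $\tilde u,\tilde g$ within $2K^{-15}$ of $u,g$.

For Thr, use one neuron with pre-activation $K^3\tilde u$. Its error is at most $e^{-K/2}+K^{-16}\le\tau$.

For Sel, use two neurons with pre-activations $K^{-9}\tilde u+K\tilde g$ and $K\tilde g$. The gate value is $4K^9$ times the difference of their outputs. Their noise contributes at most $8K^{-7}$. By Taylor's theorem and $|\phi''|\le1/10$, the value is within $9K^{-7}$ of $4\phi'(K\tilde g)\tilde u$.

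If $|g|\le K^{-5}$, then $1-4\phi'(K\tilde g)=\tanh^2(K\tilde g/2)\le K^{-8}$. The value is then within $12K^{-7}\le\tau$ of $u$. If $|g|\ge1/2$, then $|4\phi'(K\tilde g)\tilde u|\le8Ke^{-0.49K}\le K^{-7}$, and the value is within $\tau$ of zero. ∎

We write $\mathrm{Copy}(u)=\mathrm{Sel}(u,0)$.

### D.3 Proof of Theorem 11

Let $q$ be the power of two in $(p/16,p/8]$, and put
$$r=\log_2q,\qquad L=\lfloor T/8\rfloor,\qquad n=\min\{L,\lfloor\log_qK\rfloor\},\qquad B=nr.$$
Then $q\ge2$, $q^n\le K$, $1\le B\le Lq$ and $q+Lq+T\le K$. Moreover,
$$c\min\{\ln(1/\sigma),T\ln p\}\le B\le T\ln p.$$

Input coordinates three to five hold integers $a\in[q]$, $b\in[Lq]$ and $k\in[B]$. We copy these three registers in every layer, with total error at most $T\tau\le K\tau$. For an integer $t$, the gate $\mathrm{Sel}(u,b-t)$ therefore computes $u\mathbf 1[b=t]$ within $\tau$. The same holds for $a$ and $k$.

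**Table lookup.** Let $A\in[0,1]^{q\times Lq}$. For $l\in[L]$, layer $2l-1$ computes $e_s=\mathrm{Sel}(1,a-s)$ for $s\in[q]$. Layer $2l$ computes
$$\mathrm{Sel}\Big(\sum_sA_{s,t}e_s,\ b-t\Big),\qquad(l-1)q<t\le lq.\tag{D.1}$$
One Copy gate per layer keeps a running sum of the gates (D.1). From layer $2L+1$ onward, this sum equals $A_{a,b}$ up to $(q+Lq+T)\tau\le K\tau$. The three error terms come from the $e_s$ in the selected gate, the gates (D.1), and the copies.

If $d-5>Lq$, we use a table $A\in[0,1]^{(d-5)\times q}$ instead. We supply $e_s=\mathbf 1[a=s]$ in the last $d-5$ input coordinates, discard the register $a$, and put the $q$ gates (D.1) in layer 1. The same error bound holds. In both cases the number of cells is
$$n_0=q\max\{Lq,d-5\},\qquad cw\le n_0\le w.$$

**Dependence on $\epsilon$.** Copy the running sum to layer $T-1$ and call its value $u$. Give the first output neuron the pre-activation $8u-4$, formed with the constant neuron. If $A_{a,b}\in\{0,1\}$, then on $\mathcal E$ its sigmoid is within $0.02$ of $A_{a,b}$. So $h$ is within $0.02+1/K<1/8$ of $A_{a,b}$. Lemma 19(2) gives
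$$\ln N_U(\epsilon,\mathcal H,m)\ge(n_0/6)\ln(1/\epsilon).\tag{D.2}$$

**Bit extraction.** Now assign $B$ arbitrary bits to each cell. Group them into digits $D_1,\dots,D_n\in\{0,\dots,q-1\}$, and store in the cell the number
$$v_0=\sum_{j=1}^nD_jq^{-j}+\tfrac12q^{-n}.$$
The remainders $v_j=qv_{j-1}-D_j$ lie in $[1/(2K),1-1/(2K)]$. Thus $qv_{j-1}=D_j+v_j$ is at least $1/(2K)$ from every integer.

Let $\tilde v_0$ be the result of the lookup in layer $2L+1$. Stage $j\in[n]$ uses two layers. The first computes $v'=\mathrm{Copy}(\tilde v_{j-1})$ and $t_s=\mathrm{Thr}(q\tilde v_{j-1}-s)$ for $s\in[q-1]$. The second computes $\tilde v_j=\mathrm{Copy}(qv'-\sum_st_s)$.

We claim that $\delta_j=|\tilde v_j-v_j|$ satisfies
$$\delta_j+4\tau\le q^j(K+4)\tau.$$
This holds for $j=0$. If it holds for $j-1$, then $q\delta_{j-1}\le K(K+4)\tau\le2K^{-4}$. Every threshold argument therefore has the correct sign and magnitude at least $K^{-2}$. Hence $t_s$ is within $\tau$ of $\mathbf 1[D_j\ge s]$, and $\delta_j\le q\delta_{j-1}+2q\tau$. Since $q\ge2$, this gives $\delta_j+4\tau\le q(\delta_{j-1}+4\tau)$, as required.

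Let $\beta_i(s)$ be the $i$-th bit of $s$. In the second layer of stage $j$, also compute
$$\mathrm{Sel}\Big(\sum_{s=1}^{q-1}\big(\beta_i(s)-\beta_i(s-1)\big)t_s,\ k-(j-1)r-i\Big),\qquad i\in[r].$$
By telescoping, the first argument is within $q\tau$ of $\beta_i(D_j)$. A new running sum of these gates, copied to layer $T-1$, equals the $k$-th stored bit up to $(q+B+T)\tau\le K\tau$. Feed it to the same output neuron.

The computation takes $2L+2n+2\le T-1$ layers and at most $q+4\le(p-1)/2$ gates per layer. All constant terms, and all first arguments of Sel gates, have magnitude at most $K$. So Lemma 20 applies throughout.

Every binary labelling of the $n_0B$ inputs is thus realized within $1/8$, and $m\ge wT\ln p\ge n_0B$. Lemma 19(1) gives $\ln N_U(\epsilon,\mathcal H,m)\ge n_0B/10$. Averaging this with (D.2) proves the theorem. ∎

### D.4 Proof of Proposition 12

We first show how to evaluate a disjunction of at most $q^2$ conjunctions, each of at most four literals in bits computed by layer 1.

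- Layer 2 has $q^2$ neurons for each conjunction. For a conjunction of $l$ literals, each thresholds their sum at $l-1/2$.
- Layer 3 adds the outputs of all these neurons, divides by $q^2$, and thresholds at $1/2$.
- Each later layer thresholds the preceding result at $1/2$.

A threshold is implemented by a sigmoid with a sufficiently large multiplier.

The noise in the normalized sum is Gaussian with variance at most $\sigma^2$. Consider this variable, the noise of the constant neuron in layer 2, and all noise coordinates outside layer 2. There are $O(q+T)$ of them. For $\sigma\le c/\sqrt{\ln(qT)}$, all have magnitude at most $1/100$ with probability at least $15/16$.

On this event, noise changes each thresholded form by at most $0.12$, and each ideal form is at least $1/2$ from its threshold. By induction over the layers, large multipliers make the remaining errors arbitrarily small. Hence $h$ is within $1/8$ of the disjunction.

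Use the inputs $(1,\text{tag},j,k,e_s)$, where $j\in[q]$, $k\in[r]$, $r=\log_2q$, and $e_s$ is a standard basis vector of $\mathbb R^{d-4}$. Given permutations $\pi_1,\dots,\pi_{d-4}$ of $[q]$, layer 1 computes the bits
$$\mathbf 1[\pi_s(t)\ge j],\quad\mathbf 1[\pi_s(t)\le j]\quad(t\in[q]),\qquad\mathbf 1[k\ge l]\quad(l\in[r+1]).$$
Each is a linear threshold function of the noiseless input. Take the disjunction of "$\pi_s(t)=j$ and $k=l$" over all $(t,l)$ for which the $l$-th bit of $t-1$ is one. Its value is the $k$-th bit of $\pi_s^{-1}(j)-1$.

Different choices of permutations give different labellings of the $n=(d-4)qr$ inputs. There are $(q!)^{d-4}\ge2^{n/2}$ choices, since $q!\ge q^{q/2}$. Lemma 19(1) gives $\ln N_U(\epsilon,\mathcal H)\ge c\,dq\ln q$.

Next fix $k=1$ and let $A\in[0,1]^{(d-4)\times q}$. For a large $\kappa$, let layer 1 compute $y_t=\phi(\kappa(2A_{s,t}-1))$ for $t\in[q]$, and $\mathbf 1[j\ge t]$ for $t\in[q+1]$. Use the disjunction of "$y_t$ and $j=t$" over $t\in[q]$. A conjunction with $t\ne j$ stays at least $1/2$ below its threshold for every $y_t\in[0,1]$. So the output is within $1/8$ of $A_{s,j}$ whenever $A_{s,j}\in\{0,1\}$. Lemma 19(2) gives $\ln N_U(\epsilon,\mathcal H)\ge c\,dq\ln(1/\epsilon)$. Average the two bounds. ∎

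### D.5 Proof of Corollary 13

The upper bound follows from (5.2), since $p,U\le w$ and $\ln(1/\sigma)\le w^a$.

For the lower bound, apply Proposition 12 with $q\in(w^{1/6}/2,w^{1/6}]$ and $d=\lfloor w/(6q+4)\rfloor$. The first layer has at most $w/2$ weights. The other layers have $O(q^5+T)$ weights, which is at most $w/2$ for large $w$. We obtain the lower bound $cw\ln(w/\epsilon)$, which suffices if $\sigma\ge w^{-17}$.

If $\sigma<w^{-17}$, also apply Theorem 11 with $d=p=\lfloor\sqrt{w/T}\rfloor$ and $p_T=1$. This architecture has between $cw$ and $w$ weights, and it satisfies $pT\le w$ and $\ln p\ge c\ln w$. It gives the lower bound $cw\min\{\ln(1/\sigma),T\ln w\}$. The larger of the two lower bounds is at least half their sum. ∎
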